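# A Globally Optimal ℓ₁-Laplace Kalman Smoother: Near-Optimal Complexity for Dissipative Models of Fixed Dimension

Claude

*Autonomous unpublished manuscript*

***Abstract*—The convergence theorem for the ℓ₁-Laplace Kalman smoother gives stationarity of cluster points, with no rate. We introduce a dynamic programming step that makes every cluster point a global maximum *a posteriori* (MAP) estimate, for any continuously differentiable model. We obtain rates for fixed state and measurement dimensions, Lipschitz Jacobians, and dissipative dynamics with invertible Jacobians. If the measurement functions grow at most linearly, the constants are independent of the number $N$ of time points and of the data, including outliers. With state dimension $n$, the objective is within $N\varepsilon$ of its minimum after $O(N\varepsilon^{-n/2}\log(1/\varepsilon))$ operations. A lower bound shows that this is optimal up to the logarithm. The squared stationarity residual is at most $\varepsilon$ at every time point after $O(N\varepsilon^{-n/(n+2)}\log(1/\varepsilon))$ operations, whereas general Gauss–Newton theory gives $O(1/\varepsilon)$ iterations. Without invertibility, the logarithms become arbitrarily small powers. Without dissipativity, the exponents persist but the constants depend on the instance. The constants grow at least exponentially with the two dimensions.**

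***Index Terms*—Complexity, dynamic programming, global optimization, Kalman smoothing, robust statistics.**

## I. Introduction

A robust Kalman smoother estimates the states $x_k\in\mathbf R^n$ of the model

$$x_k=g_k(x_{k-1})+w_k,\qquad z_k=h_k(x_k)+v_k,\qquad k=1,\dots,N, \tag{1}$$

from measurements that may contain outliers. Aravkin, Bell, Burke, and Pillonetto [1] take $w_k$ Gaussian and $v_k$ ℓ₁-Laplace. Their iterated smoother (ILS) applies the convex composite Gauss–Newton method of [2] to the MAP objective $K$. Their main theorem [1, Theorem 5.1] treats continuously differentiable models. It states that ILS stops at a stationary point, or its predicted decrease vanishes along every subsequence with bounded directions, or its directions diverge. Cluster points of subsequences with bounded directions are stationary. The theorem gives no rate and does not compare these points with the global minimum.

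Later work treats other noise densities [3], other line searches [4], and convergence of the iterates for definable data [5]. The general complexity bound for composite Gauss–Newton methods is $O(1/\varepsilon)$ iterations to reduce a squared stationarity residual to $\varepsilon$ [6], [7]. Without restrictions on dimension or structure, this order is optimal even for smooth objectives [8]. Faster rates are known under definability [9], minorizing linearizations [10], or random perturbation of special classes of objectives [11]. We assume none of these.

Low dimension also helps. For smooth functions on a cube in $\mathbf R^d$, Vavasis [12] combines grid search with descent and obtains $O(\varepsilon^{-d/(d+2)})$. Refinements appear in [13], [14]. In smoothing, however, $d=Nn$, so the gain vanishes as the record grows.

Global MAP estimates can be computed by dynamic programming over discretized states [15], [16]; see [17] for general problems of bounded treewidth. For the nonsmooth objective $K$, a plain grid needs spacing of order $\varepsilon$ to give error $N\varepsilon$, and the recursion then costs $N\varepsilon^{-2n}$. Distance transforms accelerate the recursion on regular grids [18], and tree-based pruning is used for scattered points [19], [20]. Max-plus methods approximate value functions by quadratics, for which $\varepsilon^{-n/2}$ is the natural number of basis functions [21].

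We show that, for fixed state and measurement dimensions, the whole computation can be done at essentially that order per time point. Three results are proved.

1. For every continuously differentiable model, all cluster points of our algorithm are global minimizers.
2. With Lipschitz Jacobians, a global error of $N\varepsilon$ is reached with exponent $n/2$, up to a logarithm or an arbitrarily small power. This exponent is optimal.
3. Under the same assumption and with the same loss, stationarity is reached with exponent $n/(n+2)<1$. This is the exponent of [12] with $n$ in place of $Nn$.

For dissipative models with uniform smoothness bounds and at most linear measurement growth, the work is linear in $N$, uniformly over all data. No observability is needed. To our knowledge, the upper bounds in 2) and 3) are new.

Two constructions make this possible. The first is a set of $O(r^{-n})$ candidates per time point that has error $O(r^2)$ despite the ℓ₁ kinks. The second is a pruning rule that performs each dynamic programming step in nearly linear time. Its analysis uses Minty's parametrization of monotone sets [22]. Following a global search by local descent is the idea of [12].

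Section II states the assumptions. Section III builds the candidate sets, and Section IV solves the resulting subproblem. Section V contains the algorithm and the main theorem. Section VI proves the lower bound.

## II. Smoother Model and Assumptions

In (1), $g_1$ is constant and $z_k\in\mathbf R^{m(k)}$. Put $m=\max_k m(k)$. Rescaling states and measurements reduces all covariances to the identity, and our assumptions refer to these coordinates. Write $|\cdot|$ for the Euclidean norm and $\psi(v)=\sqrt2\|v\|_1$. The MAP objective is

$$K(x)=\sum_{k=1}^N\Big[\tfrac12|w_k(x)|^2+\psi(v_k(x))\Big],$$

where $w_k(x)=x_k-g_k(x_{k-1})$ and $v_k(x)=z_k-h_k(x_k)$. Set $w_{N+1}=0$ and $g_{N+1}=0$.

All $g_k$ and $h_k$ are continuously differentiable. The map $x\mapsto w(x)$ has a continuous inverse, given by forward recursion. Hence $K$ has compact level sets and attains its minimum $K^*$.

Let $p_k(x)=w_k(x)-g_{k+1}'(x_k)^Tw_{k+1}(x)$. We measure stationarity at time $k$ by

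$$\delta_k(x)=\min_{\|y\|_\infty\le\sqrt2}\Big\{\psi(v_k(x))-y^Tv_k(x)+\tfrac12|p_k(x)-h_k'(x_k)^Ty|^2\Big\}. \tag{2}$$

This is the nonsmooth counterpart of half a squared partial gradient. It is continuous and nonnegative, and $0\in\partial K(x)$ exactly when every $\delta_k(x)$ vanishes.

The stopping test of ILS uses the optimal change $\Delta^*(x)\le0$ in the Gauss–Newton model. Put $W=w'(x)$ and $H=\operatorname{diag}(\{h_k'(x_k)\})$. The matrix $W$ is unit lower triangular, so $\|W^{-1}\|\ge1$. Convex duality gives

$$-\Delta^*(x)=\min_{\|y\|_\infty\le\sqrt2}\Big\{\psi(v)-y^Tv+\tfrac12|W^{-T}(p-H^Ty)|^2\Big\}\le\|W^{-1}\|^2\sum_k\delta_k(x). \tag{3}$$

Let $T(B)=\{x:|x_k|\le B\text{ for all }k\}$, and fix $B\ge\sqrt n$ and $L\ge1$. We use the following hypotheses.

- **(S)** $|g_k(0)|\le L$. On the ball of radius $3B$, the Jacobians $g_k'$ and $h_k'$ have norm and Lipschitz constant at most $L$.
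- **(J)** On the same ball, $\|g_k'(\xi)^{-1}\|\le L$ for $2\le k\le N$.
- **(C)** The level set $\{K\le K(x^0)\}$ of the initial estimate lies in $T(B)$.
- **(D)** There are $a\in[0,1)$ and $G$ such that, for all $k$ and $\xi\in\mathbf R^n$,
$$|g_k(\xi)|\le a|\xi|+G,\qquad \psi(z_k-h_k(0))\le\psi(z_k-h_k(\xi))+G(1+|\xi|).$$
In this case we take $x^0=0$ and $B\ge B_0$, with $B_0$ from Lemma 2.1.

Every instance satisfies (C) for some $B$. It then satisfies (S) for some $L$ if its Jacobians are locally Lipschitz.

Dissipativity (D) provides a radius that is independent of $N$. Its first inequality allows chaotic dynamics. After moving the origin along a noise-free trajectory, it also covers every uniformly contractive system. Its second inequality holds for all data if $|h_k(\xi)-h_k(0)|$ is bounded by a fixed multiple of $1+|\xi|$. It holds for arbitrary $h_k$ if the residuals $z_k-h_k(0)$ are bounded.

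We count real arithmetic operations, comparisons, and evaluations of a single $g_k$ or $h_k$ with its Jacobian. For fixed $n$ and $m$, a linear or convex quadratic program for one time point takes a bounded number of operations, by enumeration of active sets. The letter $c$ denotes constants depending only on $n,m,B,L$, on $a,G$ when (D) is used, and on $\alpha$ when that exponent appears.

*Lemma 2.1:* Suppose the inequalities in (D) hold. There are $B_0$ and $\ell_0$, depending only on $a$ and $G$, with the following property. If $|x_k|=\max_j|x_j|>B_0$, then for some $0\le\ell<\ell_0$, setting $x_j=0$ for $|j-k|\le\ell$ decreases $K$ by at least one. In particular, all global minimizers lie in $T(B_0)$.

We call this modification of $x$ a *reset*.

*Proof:* We use the hole-filling argument of [23]. Put $x_j=0$ outside $1\le j\le N$, and define

$$I=\{1\le j\le N:|j-k|\le\ell\},\qquad E_\ell=\sum_{j\in I}|x_j|^2,\qquad S_\ell=E_{\ell+1}-E_\ell+\ell+1 .$$

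Let $x'$ be $x$ with the components in $I$ set to zero. In this proof, $C$ depends only on $a$ and $G$.

Since $|x_j|\le a|x_{j-1}|+G+|w_j(x)|$, convexity of the square gives

$$|x_j|^2\le a|x_{j-1}|^2+\frac{2(G^2+|w_j(x)|^2)}{1-a}.$$

Summing over $I$, with $\lambda=(1-a)^2/8$, yields

$$\tfrac12\sum_{j\in I}|w_j(x)|^2\ge2\lambda E_\ell-CS_\ell .$$

The process terms that change have their indices in $I$ or immediately after $I$. At $x'$, their sum is at most $CS_\ell$. The measurement terms increase by at most $G\sum_{j\in I}(1+|x_j|)\le\lambda E_\ell+C(\ell+1)$. Therefore

$$K(x)-K(x')\ge\lambda E_\ell-CS_\ell .$$

If the decrease is less than one, then $E_\ell\le C_1S_\ell$ for some $C_1=C_1(a,G)$. With $\theta=C_1/(1+C_1)$, this implies $E_\ell\le\theta E_{\ell+1}+\ell+1$. If this holds for all $\ell<\ell_0$, then

$$|x_k|^2=E_0\le\theta^{\ell_0}(2\ell_0+1)|x_k|^2+(1-\theta)^{-2}.$$

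Choose $\ell_0$ so that $\theta^{\ell_0}(2\ell_0+1)\le1/2$, and put $B_0=\sqrt2/(1-\theta)$. The last inequality then contradicts $|x_k|>B_0$. ∎

## III. Maximum *a Posteriori* Estimation Over a Finite Set

Rounding a minimizer to a grid of spacing $r$ can increase $K$ by order $Nr$, because vanishing residuals become nonzero. We avoid this by keeping one candidate for each sign pattern of the residuals.

Fix $r=2^{-\nu}\le1$. Consider the closed cubes of the grid $r\mathbf Z^n$ that meet the ball of radius $B$. They lie in the ball of radius $2B$. For such a cube, with center $q$, define

$$\tilde v_k(\xi)=z_k-h_k(q)-h_k'(q)(\xi-q).$$

For $\sigma\in\{-1,0,1\}^{m(k)}$, put $\Phi_\sigma(v)=\|v\|_1-\sigma^Tv$. Select one minimizer of $\Phi_\sigma(\tilde v_k(\xi))$ over the cube, which requires a small linear program.

Let $X_k$ be the list of points selected for all cubes and all $\sigma$. It has at most $cr^{-n}$ entries. Put $X=X_1\times\dots\times X_N$.

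*Lemma 3.1:* Suppose a global minimizer lies in $T(B)$. Under (S),

$$\min_{x\in X}K(x)\le K^*+cNr^2 .$$

Without (S), the error is $o(r)$ as $r\downarrow0$ for each fixed instance.

*Proof:* Let $x^*\in T(B)$ be a global minimizer. There are multipliers $y_k\in\partial\psi(v_k(x^*))$ such that

$$\mathcal L(x)=\sum_k\Big[\tfrac12|w_k(x)|^2+y_k^Tv_k(x)\Big]$$

satisfies $\mathcal L(x^*)=K^*$ and $\nabla\mathcal L(x^*)=0$.

For each $k$, take a cube containing $x_k^*$ and let $\sigma$ be the sign vector of $v_k(x^*)$. Let $\tilde x_k$ be the corresponding candidate. Then $|\tilde x_k-x_k^*|\le\sqrt n\,r$.

Each term of $\mathcal L$ involves only two consecutive states. By (S), its gradient is $c$-Lipschitz on $T(2B)$, and it does not depend on $z$. Hence

$$\mathcal L(\tilde x)\le K^*+cNr^2. \tag{4}$$

The function $\Phi_\sigma$ is $2\sqrt m$-Lipschitz and vanishes at $v_k(x^*)$. On the cube, $\tilde v_k$ differs from the true residual by at most $cr^2$. The choice of $\tilde x_k$ therefore gives

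$$\Phi_\sigma(v_k(\tilde x))\le\Phi_\sigma(\tilde v_k(\tilde x_k))+cr^2\le\Phi_\sigma(\tilde v_k(x_k^*))+cr^2\le2cr^2. \tag{5}$$

The $i$th component of $y_k$ equals $\sqrt2\sigma_i$ when $\sigma_i\ne0$, and is at most $\sqrt2$ in magnitude otherwise. Thus

$$\psi(v)-y_k^Tv\le2\sqrt2\,\Phi_\sigma(v)\quad\text{for all }v.$$

By (5), $K(\tilde x)-\mathcal L(\tilde x)\le cNr^2$. Combining this with (4) proves the first claim.

Without (S), the Jacobians are still uniformly continuous on the ball of radius $2B$. The Taylor remainders in (4) and (5) are then $o(r)$. ∎

We minimize over $X$ by an approximate form of the recursion in [15]. For $\zeta\in X_1$, set $V_1(\zeta)=\frac12|\zeta-g_1|^2+\psi(z_1-h_1(\zeta))$. For $k\ge2$ and $\zeta\in X_k$, define

$$U_k(\zeta)=\min_{u\in X_{k-1}}\Big\{V_{k-1}(u)+\tfrac12|\zeta-g_k(u)|^2\Big\}, \tag{6}$$

$$V_k(\zeta)=\tilde U_k(\zeta)+\psi(z_k-h_k(\zeta)),$$

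where $\tilde U_k$ is any approximation with $|\tilde U_k-U_k|\le\tau$.

Let $\hat x_N$ minimize $V_N$. Working backward, let $\hat x_{k-1}$ attain the minimum in (6) for $\zeta=\hat x_k$. This backward pass needs only one scan of each list.

Induction gives $V_N(x_N)\le K(x)+N\tau$ for every $x\in X$. The backward choices give $K(\hat x)\le V_N(\hat x_N)+N\tau$. Consequently,

$$K(\hat x)\le\min_{x\in X}K(x)+2N\tau. \tag{7}$$

It remains to evaluate (6) with $\tau=O(r^2)$.

## IV. Solving the Dynamic Programming Subproblem

Call the points $\xi=g_k(u)$, $u\in X_{k-1}$, *sources*, and count them with multiplicity. Each carries the weight $V(\xi)=V_{k-1}(u)$. Call the points $\zeta\in X_k$ *targets*. Dropping $k$, write

$$f(\xi,\zeta)=V(\xi)+\tfrac12|\zeta-\xi|^2,\qquad U(\zeta)=\min_\xi f(\xi,\zeta).$$

The weights cancel in the identity

$$f(\xi,\zeta)+f(\xi',\zeta')-f(\xi',\zeta)-f(\xi,\zeta')=-(\xi-\xi')^T(\zeta-\zeta'). \tag{8}$$

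Suppose all points lie in a half-open cube of side $D\ge1$, where $D$ is a power of two. For $s=D,D/2,\dots,r$, we maintain a list of pairs $(A,Z)$ of dyadic subcubes of side $s$. In every listed pair, $A$ contains a source and $Z$ contains a target. The first list has one pair. At each scale we do the following.

1. For each listed pair, fix a target $\zeta_Z\in Z$. Find a source $\xi_{AZ}\in A$ minimizing $f(\cdot,\zeta_Z)$.
2. For each target $\zeta\in Z$, let $U^s(\zeta)$ be the minimum of $f(\xi_{AZ},\zeta)$ over the listed pairs $(A,Z)$.
3. Retain $(A,Z)$ if $f(\xi_{AZ},\zeta)\le U^s(\zeta)+ns^2$ for some target $\zeta\in Z$. The nonempty child pairs of the retained pairs form the next list.

*Lemma 4.1:* This procedure gives $U\le U^r\le U+nr^2$. Suppose also that every cube of side $s\ge r$ contains at most $\varrho(s/r)^n$ sources and at most that many targets. Then the procedure uses at most

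$$C_n\varrho\,(D/r)^n\log(2D/r)$$

operations, where $C_n$ depends only on $n$.

*Proof:* By (8) and the choice of $\xi_{AZ}$, every source $\xi\in A$ and target $\zeta\in Z$ satisfy

$$f(\xi_{AZ},\zeta)\le f(\xi,\zeta)+ns^2. \tag{9}$$

We claim that, at every scale, each target and any exact minimizing source for it lie in a listed pair. This is true initially. If it holds at scale $s$, then (9) gives $U\le U^s\le U+ns^2$. It also shows that the pair in question is retained, since

$$f(\xi_{AZ},\zeta)\le U(\zeta)+ns^2\le U^s(\zeta)+ns^2 .$$

The claim and the error bound follow by induction.

To count the retained pairs, choose in each one a witness $(\xi,\zeta)$ to the test in step 3. It satisfies $f(\xi,\zeta)\le U(\zeta)+2ns^2$. For two witnesses, (8) gives

$$(\xi-\xi')^T(\zeta-\zeta')\ge-4ns^2 .$$

As in Minty's parametrization, it follows that

$$|\xi-\xi'|^2+|\zeta-\zeta'|^2\le|(\xi+\zeta)-(\xi'+\zeta')|^2+8ns^2 .$$

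The sums $\xi+\zeta$ are covered by $(2D/s)^n$ cubes of side $s$. Two witnesses whose sums lie in the same cube are at distance at most $3\sqrt n\,s$. Each cube therefore accounts for at most $C_n$ retained pairs. Each retained pair has at most $4^n$ children. After enlarging $C_n$, the list at scale $s$ has at most $C_n(D/s)^n$ pairs.

Processing a pair takes a bounded number of scans of its sources and targets. This costs $C_n\varrho(s/r)^n$ operations. Splitting the point lists takes one further scan per scale. Each scale thus costs $C_n\varrho(D/r)^n$, and there are $1+\log_2(D/r)$ scales. ∎

If $g_k'$ is singular, the sources may cluster. For that case we use a theorem of Arya, da Fonseca, and Mount [24].

*Approximate membership theorem [24]:* Fix $d\ge3$ and $\alpha>0$. A bounded polytope in $\mathbf R^d$, given by $J$ halfspaces, can be preprocessed in time

$$O\big(J\log(1/t)+t^{-(d-1)/2-\alpha}\big)$$

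so that queries take time $O(\log(1/t))$. A query answers "inside" for points of the polytope. It answers "outside" for points whose distance from the polytope exceeds $t$ times its diameter.

Define

$$\Gamma(r)=\begin{cases}r^{-n}\log(2/r)&\text{if (J) is assumed},\\ r^{-n-\alpha}&\text{otherwise, for any fixed }\alpha>0.\end{cases}$$

*Lemma 4.2:* Under (S), all values in (6) for one time point can be computed with error at most $cr^2$ in $c\,\Gamma(r)$ operations.

*Proof:* By (S), sources and targets lie in a cube $P$, centered at the origin, whose side $D\le c$ is a power of two. By construction, a cube of side $s\ge r$ contains at most $c(s/r)^n$ candidates.

First suppose (J) holds. For $u,u'$ in the ball of radius $2B$ with $|u-u'|\le L^{-2}$, Taylor's formula gives

$$|g_k(u)-g_k(u')|\ge\frac{|u-u'|}{L}-\frac L2|u-u'|^2\ge\frac{|u-u'|}{2L}.$$

Partition this ball into $c$ sets of diameter at most $L^{-2}$. Within each set, the preimage of a cube of side $s$ has diameter at most $2L\sqrt n\,s$. The cube therefore contains at most $c(s/r)^n$ sources, and Lemma 4.1 applies.

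In the general case, consider

$$\bar U(\zeta)=U(\zeta)-\tfrac12|\zeta|^2-U(0),$$

where $U(0)$ is found by one scan. This is the minimum of at most $cr^{-n}$ affine functions with slopes bounded by $c$. Hence it is $c$-Lipschitz, and $|\bar U|\le c_0$ on $P$ for some $c_0\le c$.

If $n=1$, sorting gives the lower envelope exactly. If $n\ge2$, apply the membership theorem with $d=n+1$ and $t=r^2$ to

$$\{(\zeta,b):\zeta\in P,\ -c_0-1\le b\le\bar U(\zeta)\}.$$

This polytope has diameter at most $c$. For a target $\zeta$ and $b\in[-c_0,c_0+1]$, the answer "inside" implies $b\le\bar U(\zeta)+cr^2$. The answer "outside" implies $b>\bar U(\zeta)$. Bisection in $b$ therefore finds $\bar U(\zeta)$ to within $cr^2$ using $c\log(2/r)$ queries.

The total cost is $c[r^{-n}\log^2(2/r)+r^{-n-2\alpha}]$. Renaming $\alpha$ finishes the proof. ∎

## V. Solving the MAP Estimation Problem

The local part of the algorithm takes Gauss–Newton steps at one time point at a time, in the manner of block coordinate descent [25]. Under (S), every $x\in T(2B)$ satisfies $|w_k(x)|\le\omega$, where $\omega=2B+L+2BL$. Put

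$$\mu=1+L^2+\sqrt{2m}\,L+(1+L)\omega .$$

The subproblem at time $k$ is

$$\underset{d\in\mathbf R^n}{\text{minimize}}\quad p_k(x)^Td+\psi\big(v_k(x)-h_k'(x_k)d\big)-\psi(v_k(x))+\frac\mu2|d|^2. \tag{10}$$

*Lemma 5.1:* Suppose (S) holds and $x\in T(2B)$. If $d$ solves (10), replacing $x_k$ by $x_k+d$ decreases $K$ by at least $\delta_k(x)/\mu$.

*Proof:* Optimality gives $\mu d=h_k'(x_k)^Ty-p_k(x)$ for some $y$ with $\|y\|_\infty\le\sqrt2$. Since $|p_k(x)|\le(1+L)\omega$, we have $|d|\le1$. Thus (S) applies along the step.

Three terms of $K$ change. The term $\frac12|w_k|^2$ has second-order remainder $\frac12|d|^2$. The term $\frac12|w_{k+1}|^2$ has remainder at most $\frac12(L^2+L\omega)|d|^2$. Linearizing $h_k$ inside $\psi$ causes an error of at most $\frac12\sqrt{2m}\,L|d|^2$. The change in $K$ is therefore at most the value of (10).

By duality, that value equals

$$-\min_{\|y\|_\infty\le\sqrt2}\Big\{\psi(v_k)-y^Tv_k+\frac1{2\mu}|p_k-h_k'(x_k)^Ty|^2\Big\}.$$

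Since $\psi(v_k)-y^Tv_k\ge0$ and $\mu\ge1$, this is at most $-\delta_k(x)/\mu$. ∎

*Algorithm 5.1: The Global ℓ₁-Laplace Kalman Smoother:*

1. (Initialize) Choose $x^0$ and $B$ as in (C) or (D). Set $\nu=1$.
2. (Global Step) Put $r=2^{-\nu}$. Build the lists $X_k$ and compute $\hat x$ as in Sections III and IV. Let $x$ be whichever of $\hat x$ and $x^{\nu-1}$ has the smaller objective value.
3. (Gauss–Newton Steps) Place $1,\dots,N$ in a queue. Until the queue is empty, remove an index $k$, and if $\delta_k(x)>r^{n+2}$, do the following.
   - Replace $x_k$ by $x_k+d$, where $d$ solves (10).
   - If now $|x_k|>2B$, apply the reset of Lemma 2.1.
   - Append to the queue every time index within distance one of a changed component.
4. (Iterate) Set $x^\nu=x$, increase $\nu$ by one, and return to Step 2.

*Theorem 5.1:*

(i) Let all $g_k$ and $h_k$ be continuously differentiable, and choose $B$ as in (C). Use the pruning procedure of Lemma 4.1 in Step 2. Replace Step 3 by any finite number of ILS iterations, possibly none. Then $\{x^\nu\}$ is bounded,

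$$K(x^\nu)-K^*=o(2^{-\nu}),\qquad\Delta^*(x^\nu)\to0,$$

and every cluster point is a global minimizer of $K$.

(ii) Suppose (S) holds together with (C) or (D). Then, for every $\nu\ge1$, Algorithm 5.1 produces $x^\nu$ using at most $cN\,\Gamma(2^{-\nu})$ operations in total, and

$$K(x^\nu)-K^*\le cN4^{-\nu},\qquad\max_k\delta_k(x^\nu)\le2^{-(n+2)\nu}. \tag{11}$$

Every cluster point is a global minimizer. The constant $c$ depends on $N$ and on the data only through the constants in the hypotheses.

*Proof:* Under either (C) or (D), a global minimizer lies in $T(B)$.

For (i), the objective never increases, so the iterates stay in a compact level set. Lemma 3.1, Lemma 4.1, and (7) give

$$K(x^\nu)\le K(\hat x)\le K^*+o(r)+2Nnr^2 .$$

All cluster points are therefore global minimizers, and the continuous functions $\delta_k$ vanish there. Since $\|W^{-1}\|$ is bounded on the level set, (3) gives $\Delta^*(x^\nu)\to0$.

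For (ii), we first check that $x$ remains in $T(2B)$. Under (C), Lemma 5.1 keeps $x$ in the initial level set, so no reset occurs. Under (D), both $x^0$ and $\hat x$ lie in $T(2B)$. If an update gives $|x_k|>2B$, then $x_k$ is the largest component. Lemma 2.1 applies, and the reset returns $x$ to $T(2B)$ while decreasing $K$ further.

By Lemmas 3.1 and 4.2 and inequality (7), Step 2 costs $cN\Gamma(r)$ and ends with

$$K(x)-K^*\le cNr^2 .$$

Each update in Step 3 decreases $K$ by at least $r^{n+2}/\mu$. There are consequently at most $cNr^{-n}$ updates.

An update, including a possible reset, examines a bounded number of time points. It costs at most $c$ operations and appends at most $c$ indices. Step 3 therefore terminates after at most $cNr^{-n}$ operations.

The quantity $\delta_k$ depends only on $x_{k-1}$, $x_k$, and $x_{k+1}$. Whenever one of these changes, $k$ enters the queue. An empty queue thus implies $\delta_k(x)\le r^{n+2}$ for every $k$, which proves (11).

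Finally, $\sum_{j\le\nu}\Gamma(2^{-j})\le2\Gamma(2^{-\nu})$ gives the total operation count. The assertion about cluster points follows from (11). ∎

*Corollary 5.1:* Assume (S), (J), and either (C) or (D). Let $0<\varepsilon<1/2$.

(a) Algorithm 5.1 finds $x$ with $K(x)-K^*\le N\varepsilon$ in at most $cN\varepsilon^{-n/2}\log(1/\varepsilon)$ operations.

(b) It finds $x$ with $\max_k\delta_k(x)\le\varepsilon$ in at most $cN\varepsilon^{-n/(n+2)}\log(1/\varepsilon)$ operations. This point also satisfies $K(x)-K^*\le cN\varepsilon^{2/(n+2)}$.

Without (J), both statements hold with $\varepsilon^{-\alpha}$ in place of the logarithm, for any fixed $\alpha>0$.

*Proof:* In (11), take the first $\nu$ with $c4^{-\nu}\le\varepsilon$ for (a), and the first $\nu$ with $2^{-(n+2)\nu}\le\varepsilon$ for (b). ∎

*Remark 5.1 (The ILS Stopping Test):* For a fixed instance, (3) shows that the exponent in (b) also applies to the test $\Delta^*(x)\ge-\varepsilon$. If $\|g_k'\|\le a<1$ everywhere, then $\|W^{-1}\|\le(1-a)^{-1}$. The point in (b) then satisfies $-\Delta^*(x)\le N\varepsilon/(1-a)^2$ for every $N$.

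*Remark 5.2 (Huber Extension):* The Huber penalty has a bounded Lipschitz gradient. For this penalty, estimate (4) applies directly to $K$, so the cube centers suffice as candidates. Define $\delta_k$ as minus the value of (10) with $\mu=1$. Dividing the minimizer of that problem by $\mu$ and using convexity shows that (10) has value at most $-\delta_k/\mu$. With $\sqrt{2m}$ replaced by the Lipschitz constant of the penalty, the proofs of Theorem 5.1(ii) and Corollary 5.1 carry over.

## VI. Comparison With a Lower Bound

We now show that Corollary 5.1(a) is optimal up to its logarithm. The proof places the hidden-bump construction of [26] at alternate time points. The ℓ₁ terms at the remaining time points separate these searches. An evaluation may return all derivatives of one model function at one point.

*Theorem 6.1:* Fix $n\ge1$. There are $c_1,\varepsilon_0>0$ with the following property. For every even $N$ and $0<\varepsilon\le\varepsilon_0$, there is a finite family of smooth models with $m=n$ that satisfy (D), (S), and (J) with constants depending only on $n$. Any deterministic or randomized algorithm using at most $c_1N\varepsilon^{-n/2}$ evaluations has

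$$\mathbf E[K(x)-K^*]\ge2N\varepsilon$$

on some member of the family, where $x$ is its output.

*Proof:* Put $\tau=8\varepsilon\le1$. For small $\varepsilon_0$, the unit ball contains $J$ disjoint balls of radius $\sqrt\tau$, where $J\ge\max\{16,c_2\tau^{-n/2}\}$ and $c_2>0$ depends only on $n$. For each odd $k$, choose one of them uniformly and independently. Call it the hidden ball, and let $q_k$ be its center.

Fix a smooth $\phi:\mathbf R^n\to[0,1]$ supported in the open unit ball, with $\phi(0)=1$. Set $\phi_k(\xi)=\phi((\xi-q_k)/\sqrt\tau)$. Also fix a smooth $\chi$ on $[0,\infty)$ that equals $t$ on $[0,1]$, is constant for $t\ge3$, and satisfies $0\le\chi(t)\le\min\{t,2\}$.

Take $g_1=0$ and $g_k(\xi)=\xi/2$ for $k\ge2$. For even $k$, take $z_k=0$ and $h_k(\xi)=2\xi$. For odd $k$, take

$$z_k=2,\qquad\sqrt2\,h_k(\xi)=\tfrac58\chi(|\xi|^2)+\tau\phi_k(\xi).$$

First and second derivatives are bounded uniformly in $\tau$, so the three hypotheses hold. The odd residuals are positive. Expanding the process terms gives

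$$\tfrac12|w(x)|^2=\tfrac58\sum_{k<N}|x_k|^2+\tfrac12|x_N|^2-\tfrac12\sum_{k\ge2}x_k^Tx_{k-1}.$$

For adjacent indices $k$ odd and $j$ even,

$$\tfrac12|x_k||x_j|\le|x_j|+\tfrac14|x_j|^2+\tfrac14(|x_k|-2)_+^2 .$$

Each index has at most two neighbors. The cross terms are therefore absorbed by the inequalities

$$\tfrac58\big[|x_k|^2-\chi(|x_k|^2)\big]\ge\tfrac12(|x_k|-2)_+^2,\qquad\tfrac12|x_j|^2+2\sqrt2\|x_j\|_1\ge\tfrac12|x_j|^2+2|x_j|.$$

It follows that

$$K(x)\ge\sqrt2N-\tau\sum_{k\text{ odd}}\phi_k(x_k),$$

with equality when the even components vanish and the odd components lie in the unit ball. Hence $K^*=\sqrt2N-\tau N/2$. Each odd component outside its hidden ball contributes at least $\tau$ to $K(x)-K^*$.

Suppose an algorithm makes at most $NJ/32$ evaluations. Count its odd output components as further evaluations, giving a total of at most $E=NJ/32+N/2$. An evaluation that misses a hidden ball excludes at most one of its possible locations.

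Consider a time point whose hidden ball has not been hit and that has received fewer than $J/2$ evaluations. The next evaluation there hits with conditional probability at most $2/J$. In addition, at most $2E/J$ time points receive $J/2$ or more evaluations. The expected number of hidden balls hit is thus at most $4E/J\le N/4$.

On average, at least $N/4$ odd components miss their hidden balls. The expected error is therefore at least $\tau N/4=2N\varepsilon$. Some member of the family has expected error at least this average. ∎

## VII. Conclusion

For continuously differentiable models, a dynamic programming step strengthens the conclusion of [1, Theorem 5.1] from stationarity to global optimality. With Lipschitz Jacobians and fixed dimensions, one algorithm attains exponent $n/2$ for global accuracy and $n/(n+2)$ for stationarity, up to logarithms or arbitrarily small powers. Under dissipativity, its work is linear in the record length.

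The bounds concern Algorithm 5.1 and do not apply to unmodified ILS. They are stated in exact arithmetic, the algorithm uses the constants in the hypotheses, and the dependence on dimension restricts it to small $n$ and $m$. We have proved optimality only for the global exponent. Whether $n/(n+2)$ is the best stationarity exponent compatible with work linear in $N$ remains open.

## References

[1] A. Y. Aravkin, B. M. Bell, J. V. Burke, and G. Pillonetto, "An ℓ₁-Laplace robust Kalman smoother," *IEEE Trans. Autom. Control*, vol. 56, no. 12, 2011.

[2] J. V. Burke, "Descent methods for composite nondifferentiable optimization problems," *Math. Program.*, vol. 33, 1985.

[3] A. Y. Aravkin, J. V. Burke, and G. Pillonetto, "Sparse/robust estimation and Kalman smoothing with nonsmooth log-concave densities: Modeling, computation, and theory," *J. Mach. Learn. Res.*, vol. 14, 2013.

[4] J. V. Burke and A. Engle, "Line search and trust-region methods for convex-composite optimization," arXiv:1806.05218.

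[5] E. Pauwels, "The value function approach to convergence analysis in composite optimization," *Oper. Res. Lett.*, vol. 44, 2016.

[6] C. Cartis, N. I. M. Gould, and Ph. L. Toint, "On the evaluation complexity of composite function minimization with applications to nonconvex nonlinear programming," *SIAM J. Optim.*, vol. 21, 2011.

[7] D. Drusvyatskiy and C. Paquette, "Efficiency of minimizing compositions of convex functions and smooth maps," *Math. Program.*, vol. 178, 2019.

[8] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," *Math. Program.*, vol. 184, 2020.

[9] C. Josz, "Global convergence of the gradient method for functions definable in o-minimal structures," arXiv:2303.03534.

[10] N. Yudin and A. Gasnikov, "Optimal Gauss–Newton methods: Lower complexity bounds and matching algorithms for nonlinear systems," arXiv:2612.00355.

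[11] D. Cortild and C. Cartis, "From worst-case to smoothed complexity in continuous optimization," arXiv:2611.14282.

[12] S. A. Vavasis, "Black-box complexity of local minimization," *SIAM J. Optim.*, vol. 3, 1993.

[13] S. Bubeck and D. Mikulincer, "How to trap a gradient flow," in *Proc. Conf. Learning Theory*, 2020.

[14] A. Hollender and M. Zampetakis, "The computational complexity of finding stationary points in non-convex optimization," in *Proc. Conf. Learning Theory*, 2023.

[15] R. E. Larson and J. Peschon, "A dynamic programming approach to trajectory estimation," *IEEE Trans. Autom. Control*, vol. 11, 1966.

[16] S. Godsill, A. Doucet, and M. West, "Maximum a posteriori sequence estimation using Monte Carlo particle filters," *Ann. Inst. Statist. Math.*, vol. 53, 2001.

[17] D. Bienstock and G. Muñoz, "LP formulations for polynomial optimization problems," *SIAM J. Optim.*, vol. 28, 2018.

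[18] P. F. Felzenszwalb and D. P. Huttenlocher, "Distance transforms of sampled functions," *Theory Comput.*, vol. 8, 2012.

[19] M. Klaas, D. Lang, and N. de Freitas, "Fast maximum a posteriori inference in Monte Carlo state spaces," in *Proc. AISTATS*, 2005.

[20] B. Schmitzer, "A sparse multiscale algorithm for dense optimal transport," *J. Math. Imaging Vis.*, vol. 56, 2016.

[21] S. Gaubert, W. McEneaney, and Z. Qu, "Curse of dimensionality reduction in max-plus based approximation methods: Theoretical estimates and improved pruning algorithms," in *Proc. IEEE Conf. Decision Control*, 2011.

[22] G. J. Minty, "Monotone (nonlinear) operators in Hilbert space," *Duke Math. J.*, vol. 29, 1962.

[23] K.-O. Widman, "Hölder continuity of solutions of elliptic systems," *Manuscripta Math.*, vol. 5, 1971.

[24] S. Arya, G. D. da Fonseca, and D. M. Mount, "Near-optimal ε-kernel construction and related problems," in *Proc. Symp. Computational Geometry*, 2017.

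[25] P. Tseng and S. Yun, "A coordinate gradient descent method for nonsmooth separable minimization," *Math. Program.*, vol. 117, 2009.

[26] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. New York: Wiley, 1983.
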